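\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of the Privacy Leakage Bound\\ for Smart Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor data from a building can reveal when an occupant came home. For a linear system with a fixed initial state, a step input and white Gaussian measurement noise, Alisic, Molinari, Par\'e and Sandberg gave a lower bound on the variance of every estimator of the step time, in terms of its bias and the response of the system. This paper gives a shorter, self-contained proof of that bound at full strength. Delaying the step translates the measurements, and this translation multiplies the likelihood ratio by a constant. A single covariance identity therefore supplies both the numerator and the denominator of the bound, and the Cauchy--Schwarz inequality ends the proof. No square is completed, and no Gaussian integral or moment formula is needed. The same argument gives the case of equality, and it covers correlated Gaussian noise whose covariance is nonsingular and does not depend on the step time.
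\end{abstract}

\section{Introduction}\label{sec:intro}

The temperature and humidity of an apartment respond when someone enters it, so an eavesdropper who reads the sensors can try to recover the time of arrival. In~\cite{alisic}, Alisic, Molinari, Par\'e and Sandberg model the arrival as a step input to a linear system, whose output is masked by Gaussian noise. Their main theorem bounds the variance of any estimate of the change time from below by quotients of the form $\Delta^2/(\ee^{\cS}-1)$. Here $\Delta$ is the change in the mean of the estimate when the step is delayed, and $\cS$ is the energy of the resulting change in the output, divided by the noise variance. A version with several inputs and outputs is given in~\cite{mimo}.

The earlier derivations of such bounds that we know of have two parts. The first is the inequality of Hammersley~\cite{hammersley} and of Chapman and Robbins~\cite{chapman}, which applies Cauchy--Schwarz to the estimator and a likelihood ratio $L$; see also~\cite[Ch.~29]{pw}. The second is a separate calculation of $\E L^2$. In~\cite{alisic,mimo}, the log-likelihoods are expanded, a square is completed and the result is integrated. In~\cite{chaudhuri}, where the bound is applied to noisy features of neural networks, the integral is evaluated after aligning a coordinate axis with the change in the mean. In~\cite{nielsen}, the integrand is recognized as a multiple of a third density from the same exponential family, and the multiple is found from the normalizing constants. The shortest standard route writes out $L$ exactly and quotes the Gaussian moment generating function, which moves the integration into that formula.

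In this paper, the second part is obtained from the first. The identity behind the Hammersley--Chapman--Robbins inequality says that the covariance of a statistic with $L$ equals the change in its mean under the delay. We apply it to $L$ itself. The delay multiplies $L$ by $\ee^{\cS}$ for every realization of the noise, so the mean of $L$ moves from $1$ to $\ee^{\cS}$, and its variance is $\ee^{\cS}-1$.

The ingredients are classical. The Cauchy--Schwarz step is that of~\cite{hammersley,chapman}, and we carry it out in full. The change of density under a translation is the finite-dimensional case of the formula of Cameron and Martin~\cite{cameron}. Treating likelihood ratios as estimators goes back at least to Barankin~\cite{barankin}, and underlies the reproducing kernel approach to variance bounds; see~\cite{schmutzhard}. Our contribution is to combine these with the scaling of $L$, so that the calculation disappears. We have not seen the bound proved in this way, although a device this elementary may be folklore.

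Section~\ref{sec:example} shows the idea on a single measurement, and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} states the theorem and draws some consequences from its proof. The example is completed in Section~\ref{sec:revisited}, and Section~\ref{sec:end} concludes. The whole proof of the theorem is in the Appendix, and it relies on none of the cited results.

\section{Motivating Example}\label{sec:example}

Suppose that an occupant arrives at time $k^*=0$ or $k^*=1$, and that an eavesdropper reads one sensor at time $1$. The reading is $y_1=1+e_1$ in the first case and $y_1=e_1$ in the second, where $e_1$ is standard Gaussian. The likelihood ratio of the late arrival to the early one is $L(y)=\ee^{1/2-y}$. Its second moment is usually found by completing a square,
\begin{equation*}
\E\big[L(y_1)^2\,\big|\,k^*=0\big]
=\frac{1}{\sqrt{2\pi}}\int \ee^{-y^2+(y-1)^2/2}\,\mathrm{d}y
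=\frac{\ee}{\sqrt{2\pi}}\int \ee^{-(y+1)^2/2}\,\mathrm{d}y=\ee .
\end{equation*}

Instead, note that one factor of $L$ turns the early arrival into the late one. Arriving late lowers the reading by $1$, and $L(y-1)=\ee L(y)$. Since a likelihood ratio has mean one,
\begin{equation*}
\E\big[L(y_1)^2\,\big|\,k^*=0\big]=\E\big[L(y_1-1)\,\big|\,k^*=0\big]=\ee .
\end{equation*}
The constants $1/2$ and $\sqrt{2\pi}$ play no part in this reasoning. It also stays the same when dynamics and further samples are added.

\section{Problem Formulation}\label{sec:problem}

We use the model and notation of~\cite{alisic}. The measurements $Y=(y_k)_{k=0}^N$ come from
\begin{equation}\label{eq:model}
M:\begin{cases}
x_{k+1}=Ax_k+Bu_k\\
\hspace{11pt} y_k=Cx_k+e_k,
\end{cases}
\end{equation}
where $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times1}$ and $C\in\mathbb{R}^{1\times n}$ are arbitrary, and the initial state $x_0$ is fixed. The $e_k$ are independent Gaussian variables with mean zero and variance $\sigma^2>0$. The input is $u_k=0$ for $k<k^*$ and $u_k=1$ for $k\geq k^*$, with an unknown change time $k^*\in\{0,\dots,N\}$.

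An estimator $\psi(Y,M)$, or $\psi$ for short, is a real measurable function of $Y$ that has a finite mean under each change time. Its bias $g$ is defined by $\E[\psi\,|\,k^*]=k^*+g(k^*)$. Its variance may be infinite.

\begin{prob}\label{prob:main}
Given the model~\eqref{eq:model}, bound $\Var(\psi\,|\,k^*)$ from below for all estimators with bias $g$.
\end{prob}

\begin{rem}
Randomized estimators need no separate treatment. Averaging over the randomization preserves the bias and does not increase the variance.
\end{rem}

\section{Main Results}\label{sec:main}

The following answer to Problem~\ref{prob:main} is Theorem~1 of~\cite{alisic}.

\begin{thm}\label{thm:main}
In the model~\eqref{eq:model}, let $k^*<N$ and let $\psi$ be an estimator with bias $g$. Then
\begin{equation}\label{eq:bound}
\Var(\psi(Y,M)\,|\,k^*)\geq\max_{\tau\in\{1,\dots,N-k^*\}}
\frac{\big(\tau+g(k^*+\tau)-g(k^*)\big)^2}{\ee^{\cS(\tau,M)}-1},
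\end{equation}
where
\begin{equation}\label{eq:sum}
\cS(\tau,M)=\frac{1}{\sigma^2}\sum_{k=k^*+1}^{N}
\Bigg(\sum_{l=k^*}^{\min(k^*+\tau-1,\,k-1)}CA^{k-1-l}B\Bigg)^2 .
\end{equation}
If $\cS(\tau,M)=0$, then the numerator vanishes as well, and the quotient is read as $0$.
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

For a fixed $\tau$, write $\Delta=\tau+g(k^*+\tau)-g(k^*)$ and $\cS=\cS(\tau,M)$, and let $L$ be the likelihood ratio of $k^*+\tau$ to $k^*$. From here on, moments are taken under the change time $k^*$. The delay moves $Y$ by a fixed vector $d$, and the proof consists of the two identities
\begin{equation*}
L(y+d)=\ee^{\cS}L(y),\qquad
\Cov\big(f(Y),L(Y)\big)=\E f(Y+d)-\E f(Y).
\end{equation*}
The choice $f=\psi$ gives $\Delta$, and the choice $f=L$ gives $\ee^{\cS}-1$. Gaussianity is used only in the first identity, through the fact that $\log L$ is affine. For unbiased estimators, the theorem yields a bound in terms of the impulse response, which contains Corollary~1 of~\cite{alisic}.

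\begin{cor}\label{cor:unbiased}
In the model~\eqref{eq:model} with $k^*<N$, every unbiased estimator satisfies
\begin{equation*}
\Var(\psi)\geq\frac{1}{\exp\big(\sigma^{-2}\sum_{j=0}^{N-k^*-1}(CA^jB)^2\big)-1}.
\end{equation*}
\end{cor}

\begin{proof}
Take $\tau=1$ and $g=0$ in Theorem~\ref{thm:main}.
\end{proof}

Two further facts, both standard for bounds of this type, can be read off from the same argument. Neither is used to prove the theorem.

\subsection{The Case of Equality}

Only one inequality occurs in the proof, so the gap in the bound is explicit.

\begin{prop}\label{prop:equality}
In the setting of Theorem~\ref{thm:main}, fix $\tau$ with $\cS>0$ and assume $\Var(\psi)<\infty$. Then
\begin{equation*}
\Var(\psi)=\frac{\Delta^2}{\ee^{\cS}-1}+\Var\Big(\psi-\frac{\Delta}{\ee^{\cS}-1}\,L\Big).
\end{equation*}
The last term vanishes if and only if $\psi$ is almost surely an affine function of $L$.
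\end{prop}

\begin{proof}
By~\eqref{eq:two} in the Appendix, $\Var(\psi-tL)=\Var(\psi)-2t\Delta+t^2(\ee^{\cS}-1)$ for all real $t$. Inserting the minimizer $t=\Delta/(\ee^{\cS}-1)$ gives the identity. The minimum is zero exactly when $\psi-tL$ is almost surely constant for some $t$.
\end{proof}

When $\cS>0$, the variable $L(Y)$ is unbounded. Hence~\eqref{eq:bound} is strict for every bounded estimator of positive variance, and in particular for any such estimator with values in $\{0,\dots,N\}$.

\subsection{Several Sensors and Correlated Noise}

The proof does not depend on the output being scalar, the noise being white, or the delay being positive.

\begin{prop}\label{prop:general}
Suppose that, under each change time $j\in\{0,\dots,N\}$, the stacked measurements $Y$ are Gaussian with mean $\mu_j$ and a positive definite covariance $\Sigma$ that does not depend on $j$. Let $k^*$ and $k^*+\tau$ be change times with $d=\mu_{k^*+\tau}-\mu_{k^*}\neq0$. Then every estimator with bias $g$ satisfies
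\begin{equation*}
\Var(\psi)\geq\frac{\big(\tau+g(k^*+\tau)-g(k^*)\big)^2}{\exp(d^\top\Sigma^{-1}d)-1}.
\end{equation*}
\end{prop}

\begin{proof}
Now $L(y)$ is proportional to $\exp(d^\top\Sigma^{-1}y)$, so~\eqref{eq:scale} holds with $\cS=d^\top\Sigma^{-1}d$. The rest of the Appendix applies unchanged.
\end{proof}

A block diagonal $\Sigma$ gives Theorem~1 of~\cite{mimo}. Additive Gaussian process noise is also covered, provided that it is independent of the measurement noise and its law does not depend on the change time. It adds a positive semidefinite matrix to $\Sigma$ and leaves $d$ unchanged, so for a given bias it cannot lower the bound.

\section{Example Revisited}\label{sec:revisited}

The example in Section~\ref{sec:example} is the model~\eqref{eq:model} with $n=N=1$, $A=x_0=0$ and $B=C=\sigma=1$; the sample $y_0$ is pure noise. By Corollary~\ref{cor:unbiased}, an unbiased estimator has variance at least $1/(\ee-1)\approx0.58$ when $k^*=0$. The natural unbiased estimator $1-y_1$ has variance $1$. Proposition~\ref{prop:equality} points instead to
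\begin{equation*}
\psi=\frac{L(y_1)-1}{\ee-1}.
\end{equation*}
The mean of $L(y_1)$ is $1$ for the early arrival and $\ee$ for the late one, so this estimator is unbiased. Its variance at $k^*=0$ is exactly $1/(\ee-1)$. Thus the right-hand side of~\eqref{eq:bound} cannot be multiplied by any universal constant larger than one.

\section{Conclusions}\label{sec:end}

The bound of~\cite{alisic} follows from one covariance identity, applied once to the estimator and once to the likelihood ratio. The dynamics determine how a delay translates the measurements, and $\ee^{\cS}$ is the factor by which this translation scales the Gaussian likelihood ratio. The covariance identity remains valid for any additive noise with an everywhere positive density. The scaling property generally fails for non-Gaussian noise, and the denominator must then be found by other means.

\appendix[Proof of Theorem~\ref{thm:main}]

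Fix $\tau$, put $\Delta=\tau+g(k^*+\tau)-g(k^*)$ and $\cS=\cS(\tau,M)$, and let $Y$ be the measurements under the change time $k^*$. Delaying the step by $\tau$ switches off the inputs $u_{k^*},\dots,u_{k^*+\tau-1}$. By linearity, it replaces $Y$ with $Y+d$, where
\begin{equation*}
d_k=-\sum_{l=k^*}^{\min(k^*+\tau-1,\,k-1)}CA^{k-1-l}B,
\qquad\text{so that}\qquad \cS=\|d\|^2/\sigma^2 .
\end{equation*}
In particular, $\Delta=\E\psi(Y+d)-\E\psi(Y)$, which is zero if $\cS=0$. We may therefore assume $\cS>0$, and also $\Var(\psi)<\infty$.

Let $p(y)\propto\exp\big(-\|y-\E Y\|^2/(2\sigma^2)\big)$ be the density of $Y$, and put $L(y)=p(y-d)/p(y)$. The terms quadratic in $y$ cancel, so $L(y)\propto\exp(d^\top y/\sigma^2)$, and hence
\begin{equation}\label{eq:scale}
L(y+d)=\ee^{\cS}L(y).
\end{equation}
Since $Lp$ is the density of $Y+d$, we have $\E L(Y)=1$ and
\begin{equation}\label{eq:cov}
\Cov\big(f(Y),L(Y)\big)=\E f(Y+d)-\E f(Y)
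\end{equation}
whenever $f(Y)$ and $f(Y+d)$ are integrable. This applies to $f=\psi$ and, by~\eqref{eq:scale}, to $f=L$, giving
\begin{equation}\label{eq:two}
\Cov(\psi,L)=\Delta,\qquad \Var(L)=\ee^{\cS}-1 .
\end{equation}
By the Cauchy--Schwarz inequality, $\Delta^2\leq(\ee^{\cS}-1)\Var(\psi)$. As $\tau$ was arbitrary, \eqref{eq:bound} follows. \hfill$\blacksquare$

\end{document}
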